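\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}\iint_Q}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}

\title{\textbf{A Short Proof of the Existence of Insensitizing Controls for a Class of Coupled Stochastic Parabolic Systems}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorems of Boulite, Elgrou and Rhandi on insensitizing controls for two coupled linear stochastic parabolic equations with state and gradient observations. The hypotheses are those used in their proofs. The initial data are zero, the sources decay exponentially as $t\to0$, and the control and state observation regions share an open set on which no gradient is observed. When only one component is observed, the system must also have a cascade structure on that set. We show that on this set the whole adjoint state is bounded by its observed part, using only It\^o's product rule and powers of one cut-off function. One application of the scalar forward Carleman estimate then gives observability. No Carleman estimate for a backward equation is needed, and as a result the two controls in the diffusion terms can be taken to be zero. We also show by examples that the theorems fail under the weaker, literal wording of the original geometric assumptions.
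\end{abstract}

\section{Introduction and Main Results}

Fix $T>0$ and a bounded smooth domain $G\subset\mathbb{R}^N$, $N\ge1$, and put $Q=(0,T)\times G$ and $\Sigma=(0,T)\times\partial G$. The control regions $G_0,G_1$ and the observation regions $\cO_1,\dots,\cO_4$ are nonempty open subsets of $G$. Let $W$ be a real Brownian motion on a complete probability space $(\Omega,\mathcal F,\mathbb P)$, with augmented natural filtration $\{\mathcal F_t\}$. A subscript $\mathcal F$ marks a space of adapted processes. We omit $dx\,dt$ from integrals and write
\[
\|X\|^2=\EQ|X|^2 .
\]

For $\ell=1,2$ let $\mathcal L_\ell=\nabla\cdot(\sigma^\ell\nabla\,\cdot\,)$. The matrix $\sigma^\ell$ is symmetric, has entries in $L^\infty_{\mathcal F}(\Omega;C^1([0,T];W^{2,\infty}(G)))$, and satisfies $\sigma^\ell\ge\sigma_0I$ for a constant $\sigma_0>0$. The scalar coefficients $a_{ij},b_{ij}$ and the $\mathbb R^N$-valued coefficients $B_{ij}$, $1\le i,j\le2$, are adapted and bounded on $\Omega\times Q$. For $Y=(y,z)$ set
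\[
\mathcal AY=\begin{pmatrix}
\mathcal L_1y+a_{11}y+a_{12}z+B_{11}\cdot\nabla y+B_{12}\cdot\nabla z\\
\mathcal L_2z+a_{21}y+a_{22}z+B_{21}\cdot\nabla y+B_{22}\cdot\nabla z
\end{pmatrix},\qquad \widetilde A=(b_{ij}).
\]
The controlled system is
\begin{equation}\label{state}
\begin{cases}
dY=(\mathcal AY+\Xi+U)\,dt+(\widetilde AY+\widetilde U)\,dW(t)&\text{in }Q,\\
Y=0&\text{on }\Sigma,\\
Y(0)=(\tau_1\widehat y_0,\tau_2\widehat z_0)&\text{in }G.
\end{cases}
\end{equation}
Here $\Xi=(\xi_1,\xi_2)$ is a given source, $U=(u_1\chi_{G_0},u_2\chi_{G_1})$ is the control in the drift, and $\widetilde U=(u_3,u_4)$ is the control in the diffusion. All their components lie in $L^2_{\mathcal F}(0,T;L^2(G))$. For $\beta\in[0,1]$, the sentinel is
\[
\Phi^\beta=\frac{1-\beta}2\,\EQ\big(\chi_{\cO_1}z^2+\chi_{\cO_2}|\nabla z|^2\big)
+\frac\beta2\,\EQ\big(\chi_{\cO_3}y^2+\chi_{\cO_4}|\nabla y|^2\big).
\]
The controls \emph{insensitize} $\Phi^\beta$ if
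\begin{equation}\label{ins}
\frac{\partial\Phi^\beta}{\partial\tau_1}\bigg|_{\tau_1=\tau_2=0}
=\frac{\partial\Phi^\beta}{\partial\tau_2}\bigg|_{\tau_1=\tau_2=0}=0
\end{equation}
for every $(\widehat y_0,\widehat z_0)$ of norm one in $L^2_{\mathcal F_0}(\Omega;L^2(G)^2)$.

\medskip\noindent\textbf{Assumptions.} We use (H1) when $\beta=0$ and (H2) when $\beta\in(0,1)$.
\begin{description}
\item[(H1)] There is a nonempty open set $D\subset G_0\cap\cO_1$, disjoint from $\cO_2$, such that $b_{21}=0$ and $B_{21}=0$ in $(0,T)\times D$, a.s. Moreover, for some $a_0>0$, one of the inequalities $a_{21}\ge a_0$ and $-a_{21}\ge a_0$ holds throughout $(0,T)\times D$, a.s.
\item[(H2)] There is a nonempty open set $D\subset G_0\cap G_1\cap\cO_1\cap\cO_3$ disjoint from $\cO_2\cup\cO_4$.
\end{description}
The constants $M$ and $C$ below depend only on $G$, $D$, $T$, $\beta$, $a_0$ and the coefficients.

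\begin{thm}[Case $\beta=0$]\label{thm1}
Under \textnormal{(H1)} there are $M,C>0$ with the following property. If $\|e^{M/(2t)}\Xi\|<\infty$, then some $u_1\in L^2_{\mathcal F}(0,T;L^2(G_0))$, together with $u_2=u_3=u_4=0$, insensitizes $\Phi^0$ and satisfies
\[
\|u_1\chi_{G_0}\|^2\le C\,\EQ e^{M/t}\big(\xi_1^2+\xi_2^2\big).
\]
\end{thm}

\begin{thm}[Case $\beta\in(0,1)$]\label{thm2}
Under \textnormal{(H2)} there are $M,C>0$ with the following property. If $\|e^{M/(2t)}\Xi\|<\infty$, then some $u_1\in L^2_{\mathcal F}(0,T;L^2(G_0))$ and $u_2\in L^2_{\mathcal F}(0,T;L^2(G_1))$, together with $u_3=u_4=0$, insensitize $\Phi^\beta$ and satisfy
\[
\|u_1\chi_{G_0}\|^2+\|u_2\chi_{G_1}\|^2\le C\,\EQ e^{M/t}\big(\xi_1^2+\xi_2^2\big).
\]
\end{thm}

The case $\beta=1$ is Theorem~\ref{thm1} with the two components exchanged, both in the hypothesis and in the conclusion.

Insensitizing controls go back to Lions \cite{Lions}. For heat equations they were studied by Bodart and Fabre \cite{BF} and de Teresa \cite{dT}, and for a gradient sentinel by Guerrero \cite{Gue}. Single stochastic equations are treated in \cite{YS,Liu,BBEO}. Theorems~\ref{thm1} and~\ref{thm2}, with the additional controls $u_3,u_4$ acting on all of $G$, are the main results of Boulite, Elgrou and Rhandi \cite{BER}; see Remark~\ref{rmkhyp} for the hypotheses. The removal of $u_3$ and $u_4$ is posed there as an open problem, and a similar question appears in \cite[Remark~1.3]{BBEO}.

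The proof in \cite{BER}, the only one we know of, starts from two Carleman estimates: one for forward equations, and one for backward equations with a divergence source. From these it derives a Carleman estimate for the four adjoint equations in each of the two cases. The unwanted local terms are removed one at a time on nested sets, each by its own weighted computation. The backward estimate has the martingale integrands on its right-hand side, over all of $G$, and this is what calls for $u_3$ and $u_4$.

The point of the present proof is that the local estimates close on their own, with no help from a Carleman estimate. They all follow from one identity (Lemma~\ref{lmito}), and their error terms are absorbed together by a high power of one cut-off function (Lemma~\ref{lmchain}). After that, a Carleman estimate is needed only for the forward part of the adjoint system, with its parameters fixed once. The backward part is recovered from the ordinary energy inequality.

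Most ingredients are known. Multiplying two components to extract a coupling term, and then removing gradients by a Caccioppoli inequality, is the method of \cite{dT,GBdT}; the products we use are those of \cite{BER}. Absorption by powers of a cut-off is a classical device of interior regularity theory. That the energy identity of a backward equation controls its martingale integrand is also standard; see \cite[Remark~6.1]{TZ} for a weighted version. The duality argument and the passage to the weight $e^{-M/t}$ follow \cite{dT,BER}. Our contribution is the separation of the local estimate from the Carleman estimate, the resulting removal of $u_3,u_4$, and the examples in Appendix~\ref{app}.

\begin{rmk}\label{rmkhyp}
The geometric assumptions are printed in \cite{BER} as
\[
\text{(A1)}\quad G_0\cap\cO_1\not\subseteq\cO_2,\qquad\qquad
\text{(A2)}\quad G_0\cap G_1\cap\cO_1\cap\cO_3\not\subseteq\cO_2\cup\cO_4 .
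\]
Their (A3) is the sign condition on $a_{21}$ over some open set $\widetilde G_0\Subset G_0\cap\cO_1$, and (A4)--(A5) say that $b_{21}$ and $B_{21}$ vanish in all of $Q$. In Step~1 of the proofs of \cite[Theorems~3.1 and~3.2]{BER}, (A1) is taken to mean that this same set $\widetilde G_0$ misses $\cO_2$, and (A2) is taken to mean (H2). Thus (H1) and (H2) cover every case proved there. The literal wording is not enough: Proposition~\ref{propex} shows that both theorems are false under it, even with four controls.
\end{rmk}

\begin{rmk}
For null controllability of a forward stochastic heat equation, a localized drift control alone can be insufficient, as Huang and Liu \cite{HL} have recently shown. There is no conflict with our theorems. In that problem the adjoint equation has arbitrary random terminal data, whereas here its terminal data are zero.
\end{rmk}

Section~\ref{sec2} rewrites \eqref{ins} in terms of the adjoint system. Section~\ref{sec3} proves the local estimates, Section~\ref{sec4} the observability inequality, and Section~\ref{sec5} the two theorems. Appendix~\ref{app} is not used in their proof.

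\section{From Insensitizing Control to a Duality Identity}\label{sec2}

For $V=(q,v)\in H^1_0(G)^2$ define $\mathcal SV\in H^{-1}(G)^2$ by
\[
\mathcal SV=\Big(\beta\big[\chi_{\cO_3}q-\nabla\cdot(\chi_{\cO_4}\nabla q)\big],\
(1-\beta)\big[\chi_{\cO_1}v-\nabla\cdot(\chi_{\cO_2}\nabla v)\big]\Big).
\]
The operator $\mathcal S$ is symmetric, and $\Phi^\beta=\frac12\E\int_0^T\langle\mathcal SY,Y\rangle$. The adjoint system has unknowns $V=(q,v)$, $P=(h,k)$ and $Z=(H,K)$, with $V=P=0$ on $\Sigma$:
\begin{equation}\label{adj}
\begin{cases}
dV=\mathcal AV\,dt+\widetilde AV\,dW(t),& V(0)\in L^2_{\mathcal F_0}(\Omega;L^2(G)^2),\\
dP=-(\mathcal A^*P+\widetilde A^{\top}Z+\mathcal SV)\,dt+Z\,dW(t),& P(T)=0.
\end{cases}
\end{equation}
We use the pointwise quantities
\[
\cE_V=|V|+|\nabla V|,\qquad \cE_P=|P|+|\nabla P|+|Z|,\qquad \cE=\cE_V+\cE_P .
\]

We need three standard facts about weak solutions; see \cite{LZ,Zhou}. First, \eqref{state} and \eqref{adj} have unique solutions, with $Y,V,P\in L^2_{\mathcal F}(\Omega;C([0,T];L^2(G)^2))\cap L^2_{\mathcal F}(0,T;H_0^1(G)^2)$ and $Z\in L^2_{\mathcal F}(0,T;L^2(G)^2)$. In particular $\|\cE\|<\infty$. Second, It\^o's product rule holds for the $L^2(G)$ inner product of two such processes, whose drifts are square integrable in $H^{-1}(G)$. Third, this rule and Gronwall's lemma give, for $0\le s\le T$, the energy inequalities
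\begin{equation}\label{energy}
\E\int_s^T\!\!\int_G\cE_V^2\le C\,\E\int_G|V(s)|^2,\qquad
\E\int_G|P(s)|^2\le C\,\E\int_s^T\!\!\int_G\cE_V^2 .
\end{equation}

\begin{prop}\label{propdual}
The controls insensitize $\Phi^\beta$ if and only if every solution of \eqref{adj} satisfies
\begin{equation}\label{dual}
\EQ\big[(\Xi+U)\cdot P+\widetilde U\cdot Z\big]=0.
\end{equation}
\end{prop}

\begin{proof}
Let $Y$ solve \eqref{state} with $\tau_1=\tau_2=0$. The solution for general $\tau_1,\tau_2$ is $Y+\tau_1V^1+\tau_2V^2$, where $V^1$ and $V^2$ solve the first equation of \eqref{adj} with data $(\widehat y_0,0)$ and $(0,\widehat z_0)$. The derivatives in \eqref{ins} are therefore $\E\int_0^T\langle\mathcal SV^i,Y\rangle$. By linearity, \eqref{ins} says that $\E\int_0^T\langle\mathcal SV,Y\rangle=0$ for every $V(0)$. Since $Y(0)=P(T)=0$, the product rule for $Y$ and $P$ shows that this number is the left-hand side of \eqref{dual}.
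\end{proof}

\section{Local Estimates with Different Values of $\beta$}\label{sec3}

In Sections~\ref{sec3}--\ref{sec5}, either $\beta=0$ and (H1) holds, or $\beta\in(0,1)$ and (H2) holds. Constants never depend on the solution of \eqref{adj}.

\subsection{The Cut-off Function and Preliminary Estimates}

Choose a nonempty open set $D_0\Subset D$ and $\zeta\in C_c^\infty(D)$ with $0\le\zeta\le1$ and $\zeta=1$ on $D_0$. Put
\[
\phi(t,x)=T^{-2}\,t(T-t)\,\zeta(x).
\]
Then $0\le\phi\le1$, and for each integer $m\ge2$,
\begin{equation}\label{phi}
\phi^m+|\partial_t\phi^m|+|\nabla\phi^m|\le C_m\phi^{m-1}.
\end{equation}

In $D$ we have $\mathcal SV=(\beta q,(1-\beta)v)$. Hence each $g\in\{q,v,h,k\}$ satisfies, in $(0,T)\times D$,
\[
dg=\epsilon_g\big[\nabla\cdot(\sigma_g\nabla g+g_1)+g_0\big]\,dt+g_2\,dW(t),
\]
with the following data:
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c|c|c|c}
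g&\epsilon_g&\sigma_g&g_0&g_1&g_2\\\hline
q&1&\sigma^1&a_{11}q+a_{12}v+B_{11}\cdot\nabla q+B_{12}\cdot\nabla v&0&b_{11}q+b_{12}v\\
v&1&\sigma^2&a_{21}q+a_{22}v+B_{21}\cdot\nabla q+B_{22}\cdot\nabla v&0&b_{21}q+b_{22}v\\
h&-1&\sigma^1&\beta q+a_{11}h+a_{21}k+b_{11}H+b_{21}K&-hB_{11}-kB_{21}&H\\
k&-1&\sigma^2&(1-\beta)v+a_{12}h+a_{22}k+b_{12}H+b_{22}K&-hB_{12}-kB_{22}&K
\end{array}
\]
In every row, $|g|+|\nabla g|+|g_0|+|g_1|+|g_2|\le C\cE$.

\begin{lm}\label{lmito}
For $f,g\in\{q,v,h,k\}$ and every integer $m\ge2$,
\begin{align}
\Big|\EQ\phi^mfg_0\Big|&\le C_m\,\EQ\phi^{m-1}\cE\,\big(|g|+|\nabla g|+|g_1|+|g_2|\big),\label{cross}\\
\EQ\phi^m\big(2\sigma_0|\nabla g|^2-\epsilon_gg_2^2\big)&\le C_m\,\EQ\phi^{m-1}\cE\,\big(|g|+|g_1|\big).\label{cacc}
\end{align}
\end{lm}

\begin{proof}
The function $\phi$ vanishes at $t=0$ and $t=T$, and its spatial support lies in $D$. So the product rule for $\phi^mf$ and $g$ gives
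\begin{align*}
0=\EQ\Big\{fg\,\partial_t\phi^m+\phi^mf_2g_2
&+\epsilon_g\big[\phi^mfg_0-(\sigma_g\nabla g+g_1)\cdot\nabla(\phi^mf)\big]\\
&+\epsilon_f\big[\phi^mgf_0-(\sigma_f\nabla f+f_1)\cdot\nabla(\phi^mg)\big]\Big\}.
\end{align*}
Every term except $\epsilon_g\phi^mfg_0$ has one of $g,\nabla g,g_1,g_2$ as a factor. By \eqref{phi}, the remaining factor is bounded by $C_m\phi^{m-1}\cE$. This proves \eqref{cross}.

Now take $f=g$. The terms that have neither $g$ nor $g_1$ as a factor add up to $-\epsilon_g\phi^m(2\sigma_g\nabla g\cdot\nabla g-\epsilon_gg_2^2)$. Bounding the others as before and using $\sigma_g\ge\sigma_0I$ gives \eqref{cacc}.
\end{proof}

Let $X$ and $X'$ be nonnegative quantities formed from the solution, both bounded by $C\cE$. We write
\[
X\prec X'\qquad\text{if}\qquad
\EQ\phi^mX^2\le C_m\,\EQ\phi^{m-1}\cE X'\quad\text{for every integer }m\ge2 .
\]
Clearly $X\prec X$. A relation stays true when its right-hand side is enlarged, and $X\prec X''$ together with $X'\prec X''$ gives $X+X'\prec X''$. Transitivity is not claimed; chains of relations are used only through the next lemma.

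\begin{lm}\label{lmchain}
If $\cE=X_0\prec X_1\prec\dots\prec X_j$ and $n=2^j$, then $\|\phi^n\cE\|\le C\|\chi_DX_j\|$.
\end{lm}

\begin{proof}
Let $N_i=\|\phi^{\,n+1-2^i}X_i\|$, so that $N_0=\|\phi^n\cE\|<\infty$ and $N_j=\|\phi X_j\|\le\|\chi_DX_j\|$. For $i<j$, use $X_i\prec X_{i+1}$ with $m=2(n+1-2^i)$. Since $m-1=n+(n+1-2^{i+1})$, the Cauchy--Schwarz inequality gives
\[
N_i^2\le C\,N_0\,N_{i+1}.
\]
We may assume $N_0>0$. The ratios $r_i=N_i/N_0$ then satisfy $r_0=1$ and $r_{i+1}\ge r_i^2/C$. Hence $r_j\ge C^{1-n}$.
\end{proof}

Three relations hold in both cases:
\begin{equation}\label{common}
\cE_V\prec|V|,\qquad \cE_P\prec|P|,\qquad |v|\prec\cE_P .
\end{equation}
The first is \eqref{cacc} for $g=q,v$, where $g_1=0$ and $g_2^2\le C\cE|V|$. The second is \eqref{cacc} for $g=h,k$. There $|g_1|\le C|P|$, and because $\epsilon_g=-1$, the terms $H^2$ and $K^2$ stand on the left with a plus sign. The third is \eqref{cross} for $(f,g)=(v,k)$, since $k_0=(1-\beta)v+O(\cE_P)$ and $\beta<1$.

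\subsection{Local Estimate for the Case $\beta=0$}

If $h$ vanished in $(0,T)\times D$, the equations would show in turn that $k$, $v$ and $q$ vanish there. The next proof is the quantitative form of this remark.

\begin{prop}\label{proploc0}
If $\beta=0$ and \textnormal{(H1)} holds, then $\|\phi^{128}\cE\|\le C\|\chi_Dh\|$.
\end{prop}

\begin{proof}
Put $\cE_v=|v|+|\nabla v|$ and $\cE_h=|h|+|\nabla h|+|H|$. As $\beta=0$ and $b_{21},B_{21}$ vanish in $D$, the table gives there
\[
v_0=a_{21}q+O(\cE_v),\quad |v_2|\le C|v|,\qquad
h_0=a_{21}k+O(\cE_h),\quad |h_1|\le C|h|.
\]
Apply \eqref{cross} to $(f,g)=(q,v)$ and $(f,g)=(k,h)$, using the sign condition on $a_{21}$. Then apply \eqref{cacc} to $g=v$ and $g=h$. We obtain
\[
|q|\prec\cE_v,\qquad |k|\prec\cE_h,\qquad \cE_v\prec|v|,\qquad \cE_h\prec|h|.
\]
Together with \eqref{common}, these give
\[
\cE\ \prec\ |V|+\cE_P\ \prec\ \cE_v+\cE_P\ \prec\ |v|+\cE_P\ \prec\ \cE_P\ \prec\ |P|\ \prec\ \cE_h\ \prec\ |h| .
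\]
Lemma~\ref{lmchain} with $j=7$ finishes the proof.
\end{proof}

\subsection{Local Estimate for the Case $\beta\in(0,1)$}

\begin{prop}\label{proploc1}
If $\beta\in(0,1)$ and \textnormal{(H2)} holds, then $\|\phi^{8}\cE\|\le C\|\chi_DP\|$.
\end{prop}

\begin{proof}
Since $h_0=\beta q+O(\cE_P)$ and $\beta>0$, inequality \eqref{cross} for $(f,g)=(q,h)$ gives $|q|\prec\cE_P$. With \eqref{common} we get $\cE\prec|V|+\cE_P\prec\cE_P\prec|P|$. Apply Lemma~\ref{lmchain} with $j=3$.
\end{proof}

\section{Observability Inequality}\label{sec4}

We use Liu's Carleman estimate for a single forward equation. Let $\psi\in C^4(\overline G)$ be positive in $G$ and zero on $\partial G$, with all its critical points in $D_0$; see \cite{FI}. Set
\[
\gamma(t)=\frac1{t(T-t)},\qquad
\eta(x)=e^{2\mu\|\psi\|_\infty}-e^{\mu\psi(x)},\qquad
\theta=e^{-\lambda\eta\gamma}.
\]
All we shall use about $\eta$ is that it lies between two positive constants.

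\begin{lm}[{\cite[Theorem~1.1]{Liu}}]\label{lmcar}
Fix a sufficiently large $\mu$. There are $C,\lambda_0>0$ such that the following holds for $\lambda\ge\lambda_0$, $\ell=1,2$ and $F_0,F_1\in L^2_{\mathcal F}(0,T;L^2(G))$. Every weak solution of $dw=(\mathcal L_\ell w+F_0)\,dt+F_1\,dW(t)$ with $w=0$ on $\Sigma$ and $w(0)\in L^2_{\mathcal F_0}(\Omega;L^2(G))$ satisfies
\[
\EQ\theta^2\big(\lambda^3\gamma^3w^2+\lambda\gamma|\nabla w|^2\big)
\le C\,\EQ\theta^2\big(\chi_{D_0}\lambda^3\gamma^3w^2+F_0^2+\lambda^2\gamma^2F_1^2\big).
\]
\end{lm}

Define $\Pi P=(\chi_Dh,0)$ if $\beta=0$, and $\Pi P=\chi_DP$ if $\beta\in(0,1)$.

\begin{prop}\label{propobs}
Assume \textnormal{(H1)} if $\beta=0$, and \textnormal{(H2)} if $\beta\in(0,1)$. There are $M,C>0$ such that every solution of \eqref{adj} satisfies
\[
\|e^{-M/(2t)}P\|\le C\|\Pi P\| .
\]
\end{prop}

\begin{proof}
Apply Lemma~\ref{lmcar} to $q$ and to $v$, for which $|F_0|\le C\cE_V$ and $|F_1|\le C|V|$, and add. Since $\gamma\ge4/T^2$, we can fix $\lambda$ so large that the terms in $F_0$ and $F_1$ are absorbed. This leaves
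\[
\|\theta\cE_V\|\le C\|\chi_{D_0}\theta\gamma^{3/2}V\| .
\]
The weight $\theta$ decays faster than any power of $1/\gamma$, and $\phi=1/(T^2\gamma)$ on $D_0$. Hence $\chi_{D_0}\theta\gamma^{3/2}\le C\phi^{128}\le C\phi^8$, and Proposition~\ref{proploc0} or~\ref{proploc1} gives
\[
\|\theta\cE_V\|\le C\|\Pi P\|.
\]

Let $M=4\lambda T^{-1}\max_{\overline G}\eta$, so that $e^{-M/t}\le\theta^2$ for $t\le T/2$. For later times, average the first inequality of \eqref{energy} over $s\in(T/4,T/2)$, where $\theta$ is bounded below. This gives $\E\int_{T/2}^T\int_G\cE_V^2\le C\|\theta\cE_V\|^2$. Therefore
\[
\EQ e^{-M/t}\cE_V^2\le C\|\Pi P\|^2 .
\]
Finally, $e^{-M/t}$ is increasing, so the second inequality of \eqref{energy} yields
\[
e^{-M/s}\,\E\int_G|P(s)|^2\le C\,\EQ e^{-M/t}\cE_V^2\le C\|\Pi P\|^2 .
\]
Integrate over $s\in(0,T)$.
\end{proof}

\section{Proof of the Main Results}\label{sec5}

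\begin{proof}[Proof of Theorems~\ref{thm1} and~\ref{thm2}]
The map $\Pi$ is an orthogonal projection of the Hilbert space $L^2_{\mathcal F}(0,T;L^2(G)^2)$. Let $\mathcal Y$ be the subspace of all $\Pi P$ that come from solutions of \eqref{adj}. By Proposition~\ref{propobs},
\[
\Big|\EQ\Xi\cdot P\Big|\le C\|e^{M/(2t)}\Xi\|\,\|\Pi P\| .
\]
So $\Pi P\mapsto-\EQ\Xi\cdot P$ is a well-defined bounded linear functional on $\mathcal Y$. The Riesz theorem represents it by some $U\in\overline{\mathcal Y}$ with $\|U\|\le C\|e^{M/(2t)}\Xi\|$.

Since $U=\Pi U$, the process $U$ vanishes outside $D$, and its second component is zero when $\beta=0$. Thus it is a control of the required form. Moreover,
\[
\EQ U\cdot P=\EQ U\cdot\Pi P=-\EQ\Xi\cdot P
\]
for every solution of \eqref{adj}. This is \eqref{dual} with $\widetilde U=0$, and Proposition~\ref{propdual} completes the proof.
\end{proof}

\appendix
\section{On the Geometric Assumptions}\label{app}

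We justify the last claim of Remark~\ref{rmkhyp}, using the labels introduced there.

\begin{prop}\label{propex}
In each of the following cases there are a system \eqref{state} with $N=1$ and a source $\Xi$ vanishing for $t<T/2$ such that no controls $(u_1,u_2,u_3,u_4)$ insensitize $\Phi^\beta$:
\begin{enumerate}
\item[\textnormal{(a)}] $\beta\in(0,1)$, and \textnormal{(A2)} holds;
\item[\textnormal{(b)}] $\beta=0$, \textnormal{(A3)--(A5)} hold, and \textnormal{(A1)} holds in the stronger form $G_0\cap\cO_1\not\subseteq\overline{\cO_2}$.
\end{enumerate}
\end{prop}

\begin{proof}
Take $G=(0,3)$, $G_0=G_1=(1,3)$ and $\mathcal L_1=\mathcal L_2=\partial_x^2$. The coefficients $a_{21}$ and $a_{22}$ will be deterministic, and all other lower-order coefficients are zero.

\smallskip\noindent\textbf{Step 1. A common construction.}
Let $0<\lambda_1<\lambda_2$ be two eigenvalues of
\[
-w''=\lambda w\ \text{ in }(0,1),\qquad w(0)=0,\qquad w'(1)=-\tanh(1)\,w(1),
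\]
with eigenfunctions $w_1,w_2$ normalized by $w_i(1)=\cosh1$. Extend both to $[1,3]$ by the same function $\rho\in W^{2,\infty}(1,3)$, where $\rho(x)=\cosh(2-x)$ on $[1,2]$ and $\rho(3)=0$. Then $w_i\in W^{2,\infty}(G)\cap H_0^1(G)$. Put $\nu=(\lambda_2-\lambda_1)/2$, set $a_{22}=(\lambda_1+\lambda_2)/2$ and $a_{21}=0$ on $(0,1)$, and define
\[
v=\frac{e^{-\nu(T-t)}}{1+\lambda_1}\,w_1-\frac{e^{\nu(T-t)}}{1+\lambda_2}\,w_2,\qquad
\kappa=\frac{\sinh(\nu(T-t))}{\nu}\,(w_1-w_2).
\]
On $(0,1)$ we have $w_1''+a_{22}w_1=\nu w_1$ and $w_2''+a_{22}w_2=-\nu w_2$. Therefore, on that interval,
\[
v_t=v_{xx}+a_{22}v,\qquad
-\kappa_t-\kappa_{xx}-a_{22}\kappa=e^{-\nu(T-t)}w_1-e^{\nu(T-t)}w_2=v-v_{xx}.
\]
On $[1,3]$ we have $\kappa=0$ and $v=c(t)\rho(x)$ for a smooth function $c$. Fix $T>0$ with $e^{2\nu T}<(1+\lambda_2)/(1+\lambda_1)$, so that $c>0$ on $[0,T]$. Since $v=v_{xx}$ on $(1,2)$ and $v_x(t,2)=0$, we obtain
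\begin{equation}\label{kappa}
-\kappa_t-\kappa_{xx}-a_{22}\kappa=\chi_{(0,2)}v-(\chi_{(0,2)}v_x)_x,\qquad a_{21}\kappa=0\qquad\text{in }Q,
\end{equation}
however $a_{21}$ and $a_{22}$ are defined on $(1,3)$.

\smallskip\noindent\textbf{Step 2. The two cases.}
For (a), let $\cO_1=\cO_3=(0,2)$ and $\cO_2=\cO_4=(0,2)\setminus\{3/2\}$. Take $\rho=\cos(\pi(x-2)/2)$ on $[2,3]$ and $q=0$. On $(1,3)$ set $a_{21}=0$ and $a_{22}=c'/c-\rho''/\rho$.

For (b), let $\cO_1=\cO_3=(0,2)\cup(5/2,3)$ and $\cO_2=\cO_4=(0,2)$. Take $\rho$ smooth and zero on $[5/2,3]$, and $q=e^{-\pi^2t/9}\sin(\pi x/3)$. Set
\[
(a_{21},a_{22})=\Big(1,\ \frac{v_t-v_{xx}-q}{v}\Big)\ \text{ on }(1,2),\qquad
(a_{21},a_{22})=\Big(\frac{v_t-v_{xx}}{q},\ 0\Big)\ \text{ on }(2,3).
\]
Then (A3) holds with $\widetilde G_0=(5/4,7/4)$.

In both cases the coefficients are bounded, the stated assumptions hold, and $V=(q,v)$ solves the first equation of \eqref{adj}. By \eqref{kappa}, the second equation is solved by $P=(0,(1-\beta)\kappa)$ and $Z=0$. This $P$ vanishes on $G_0\cup G_1$. For $\Xi=(0,\chi_{(T/2,T)}(t)\kappa)$ and arbitrary controls, the left-hand side of \eqref{dual} equals $(1-\beta)\int_{T/2}^T\int_G\kappa^2>0$.
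\end{proof}

\begin{rmk}
Example (b) also shows that the constant $C$ in Theorem~\ref{thm2} must depend on $\beta$. Its data satisfy (H2) with $D=(5/2,3)$. For the $V$ chosen there, $(P,Z)$ is an affine function of $\beta$, so \eqref{dual} forces $\int_{T/2}^T\int_G\kappa^2\le C'\beta\,(1+\|U\|+\|\widetilde U\|)$ with $C'$ independent of $\beta$. Hence insensitizing controls cannot stay bounded as $\beta\to0$.
\end{rmk}

\end{document}
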